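# The Total Variation Error of the Laplace Approximation to All Orders in $d/n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\hat\gamma$ be the Laplace approximation to a density $\Pi\propto e^{-nv}$ on $\mathbb R^d$. Katsevich proved that $\mathrm{TV}(\Pi,\hat\gamma)=L+O(d^2/n)$ for an explicit $L\lesssim d/\sqrt n$. We show that, after inverting the error function, the TV distance has a complete asymptotic expansion whose small parameter is $d/n$. For smooth $v$ with $L\asymp d/\sqrt n$, and for $C\log n\le d\le cn$,
$$\mathrm{TV}(\Pi,\hat\gamma)=\operatorname{erf}\Big(\tfrac{\sqrt\pi}{2}L\big[1+a_1\tfrac dn+\dots+a_{K-1}(\tfrac dn)^{K-1}+O\big((\tfrac dn)^K\big)\big]\Big)$$
for every $K$, with coefficients bounded uniformly in $d$. When $d^2\ll n$, this identifies the remainder $\mathrm{TV}-L$ as $-\frac\pi{12}L^3(1+o(1))$. When $\sqrt n\le d\le n^{1-\varepsilon}$, we obtain a closed formula for the overlap $1-\mathrm{TV}$ with relative error $o(1)$, even when the overlap is exponentially small.

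## 1 Introduction

Consider a posterior $\Pi\propto e^{-V}$ on $\mathbb R^d$, where $V=nv$ and $n$ is the sample size. Its Laplace approximation is
$$\hat\gamma=\mathcal N(\hat m,H_V^{-1}),\qquad \hat m=\arg\min V,\quad H_V=\nabla^2V(\hat m).$$
The main theorem of [Katsevich, 2023a] states that, up to factors depending on the derivatives of $v$,
$$\mathrm{TV}(\Pi,\hat\gamma)=L+R,\qquad L=\tfrac1{12}\mathbb E\big|\langle\nabla^3V(\hat m),(H_V^{-1/2}Z)^{\otimes3}\rangle\big|\lesssim\frac d{\sqrt n},\qquad |R|\lesssim\frac{d^2}n, \tag{1.1}$$
where $Z\sim\mathcal N(0,I_d)$. This leaves open the true size of $R$, the later terms of the expansion, and the behavior of the distance when $d^2\gtrsim n$. We address all three questions. As in that paper, the data are fixed and $v$ need not come from a statistical model.

**Dimension dependence: prior work.** The upper bound $d/\sqrt n$ is due to [Kasprzak et al., 2022], and [Katsevich and Spokoiny, 2025] gives a version with an effective dimension. In [Katsevich, 2023b], the remainder in (1.1) is refined to $L^2+c_4d^2/n$ plus a term exponentially small in $d$, where $c_4$ bounds the fourth derivative. That work also proves a lower bound of order $d/\sqrt n$ for population logistic regression. Among corrected approximations, that of [Peiretti and Kasprzak, 2026] has TV error of order $d^{3/2}/n$, up to logarithms and model-dependent terms.

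The closest work beyond $d^2\ll n$ is [Katsevich and Katsevich, 2026]. It makes rigorous the cumulant expansion of [Shun and McCullagh, 1995] for the logarithm of a smooth Laplace integral, with remainder $d^{K+1}/n^K$. It also constructs approximations to $\Pi$ with TV error of this order. These results do not give an expansion of $\mathrm{TV}(\Pi,\hat\gamma)$, whose integrand is not smooth. Moreover, an additive error that is polynomial in $n$ cannot resolve an exponentially small overlap.

**Main contributions.** Define
$$\Psi(x)=\operatorname{erf}\big(\tfrac{\sqrt\pi}2x\big)=\int_0^xe^{-\pi s^2/4}ds,\qquad \Delta(\mu,\nu)=\Psi^{-1}(\mathrm{TV}(\mu,\nu)).$$
Thus $\Delta\sim\mathrm{TV}$ when the distance is small, while $\Delta$ determines $1-\mathrm{TV}$ on the exponential scale when the distance is near one.

**Theorem 1.1** (Informal)**.** *Suppose $v$ has $2K+3$ bounded derivatives near $\hat m$, the tails of $\Pi$ are negligible, $L\asymp d/\sqrt n$, and $C\log n\le d\le cn$. Then*
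$$\Delta(\Pi,\hat\gamma)=L\Big[1+\sum_{k=1}^{K-1}a_k(d/n)^k+O\big((d/n)^K\big)\Big].$$
*The $a_k$ are bounded uniformly in $d$ and are determined by the derivatives of $v$ at $\hat m$.*

Already for $K=1$, the same $L$ as in (1.1) has relative error $d/n$ instead of $d/\sqrt n$, and the range $d\ll\sqrt n$ becomes $d\le cn$. This relative error is optimal.

**Theorem 1.2** (Informal)**.** *If in addition $d^2\ge n$, then*
$$1-\mathrm{TV}(\Pi,\hat\gamma)=\operatorname{erfc}\big(\sqrt{I_1+\dots+I_K}\big)\exp\Big(O\Big(\frac dn+\frac{d^{K+2}}{n^{K+1}}\Big)\Big),$$
*where the $I_k$ are explicit expressions in Gaussian cumulants of the Taylor terms of $V$.*

The formal statements allow $L\ll d/\sqrt n$ and track the size of the derivatives. With four derivatives, and with no lower bound on $L$ or $d$, they imply $\Delta(\Pi,\hat\gamma)=L+O(d^{3/2}/n)$.

**Organization.** Section 2 contains the assumptions and results, Section 3 treats logistic regression, and Section 4 gives the proofs. Auxiliary lemmas and the sharpness examples are proved in the appendices.

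**Notation.** Let $\gamma=\mathcal N(0,I_d)$, and let $\mu_E$ denote $\mu$ conditioned on a set $E$. Put $\|x\|_H=(x^THx)^{1/2}$, and let $\|T\|_H$ be the corresponding operator norm of a tensor. We omit $H=I_d$. The constants $c,C>0$, and those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the smoothness order $M$ unless stated otherwise.

## 2 Main Result

### 2.1 Assumptions on the potential

**Assumption A1.** $e^{-V}$ is integrable, $v$ has a unique global minimizer $\hat m$, and $H_v=\nabla^2v(\hat m)\succ0$.

Fix an integer $M\ge4$ and a number $A>0$, and set
$$N=n/A^2,\qquad \bar d=\max(d,2\log N),\qquad \mathcal U=\{x:\|x-\hat m\|_{H_V}\le4\sqrt{\bar d}\}.$$

**Assumption A2.** $v$ is $C^M$ on a neighborhood of $\mathcal U$, and
$$\|\nabla^kv(\hat m)\|_{H_v}\le A^{k-2}\quad(3\le k<M),\qquad \sup_{\mathcal U}\|\nabla^Mv\|_{H_v}\le A^{M-2}.$$

**Assumption A3.** $\bar d\le cN$ for a sufficiently small $c=c(M)$.

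**Assumption A4.** $\Pi(\mathcal U^c)\le e^{-\bar d}$.

The number $A$ may depend on $d$ and $n$. For $M=4$ one can take $A^2=\max(c_3^2,c_4)$, where $c_3,c_4$ are the two derivative norms in A2. If $d\ge2\log N$, then $\mathcal U$ is the neighborhood used in [Katsevich, 2023a]. Otherwise it is larger by a factor of at most $\sqrt{2\log N}$.

Given A1–A3, Assumption A4 holds for every convex $v$. It also holds under the growth conditions of [Katsevich, 2023a] when $\bar d/n$ is small. See Appendix B.

### 2.2 Main results on the Laplace approximation error

Let
$$W(x)=V(\hat m+H_V^{-1/2}x)-V(\hat m),\qquad p_k(x)=\tfrac1{k!}\langle\nabla^kW(0),x^{\otimes k}\rangle,$$
so that $L=\frac12\mathbb E|p_3(Z)|$. Define
$$\sigma^2=\mathbb E\,p_3(Z)^2,\qquad \tau=\sqrt{d/N},\qquad \eta=\frac{d^{3/2}}N,\qquad \omega=\frac\eta\sigma,\qquad \lambda=\frac{\sigma^2}{\tau^2}.$$
Hypercontractivity gives $L\asymp\sigma$. The Poincaré inequality gives $\sigma^2\le\mathbb E\|Z\|^4/(4N)\le d^2/N$, and hence
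$$\lambda\le d,\qquad \tau\le\omega. \tag{2.1}$$
When $L\asymp d/\sqrt N$, we have $\omega^2\asymp d/N$ and $\lambda\asymp d$.

**Theorem 2.1** (Expansion to all orders)**.** *Assume A1–A4 and $\omega\le c$. Then*
$$\Delta(\Pi,\hat\gamma)=L+\sum_{1\le k\le(M-4)/2}L_k+O\big(L\omega^{M-3}+e^{-c\lambda}\big),\qquad |L_k|\lesssim L\omega^{2k}.$$
*The numbers $n^{k+1/2}L_k$ depend only on $d$, $M$, $A$ and the tensors $\nabla^jv(\hat m)$, $2\le j<M$.*

The $L_k$ are defined in (4.6). Their construction involves a truncation, and we do not claim a closed form for them. Allowing an error $O(\omega^2)$ in $\Delta^2$ does give a closed form. Let $\operatorname{cum}_j$ denote the $j$th cumulant under $\gamma$, and consider the formal power series in $\epsilon$
$$F(s,\epsilon)=\sum_{j\ge2}\frac{(-1)^j(s-s^j)}{j!}\operatorname{cum}_j\Big(\sum_{k=3}^{M-1}\epsilon^{k-2}p_k\Big)=\frac{\sigma^2}2s(1-s)\epsilon^2+\cdots. \tag{2.2}$$
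By parity, it contains only even powers of $\epsilon$. It has a unique formal critical point $s(\epsilon)=\frac12+O(\epsilon^2)$. Define $I_k$ by $F(s(\epsilon),\epsilon)=\sum_{k\ge1}I_k\epsilon^{2k}$. For example,
$$I_1=\frac{\sigma^2}8,\qquad I_2=\frac{\operatorname{Var}p_4}8+\frac{\operatorname{Cov}(p_3,p_5)}4-\frac{3\operatorname{cum}(p_3,p_3,p_4)}{16}+\frac{7\operatorname{cum}_4(p_3)}{384}. \tag{2.3}$$

**Theorem 2.2** (Closed form)**.** *Assume A1–A4 with $M=2K+3$, $K\ge1$, and $\omega\le c$. Then*
$$\frac\pi4\Delta(\Pi,\hat\gamma)^2=\sum_{k=1}^KI_k+O\big(\omega^2+\sigma^2\omega^{2K}+e^{-c\lambda}\big),\qquad |I_k|\lesssim\sigma^2\omega^{2k-2}+e^{-c\lambda}.$$

The first-order statement needs no condition on $\omega$.

**Theorem 2.3** (Four derivatives)**.** *Under A1–A4 with $M=4$, we have $|\Delta(\Pi,\hat\gamma)-L|\lesssim A^2d^{3/2}/n$.*

**Corollary 2.4.** *Assume A1–A4 with $M=2K+3$. Suppose $L\ge\delta d/\sqrt N$ and $C\log N\le d\le cN$, where all constants may now depend on $K$ and $\delta$. Write $\mathrm{TV}=\mathrm{TV}(\Pi,\hat\gamma)$.*

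1. *With $a_k=L_k/(L(d/N)^k)=O(1)$,*
$$\mathrm{TV}=\Psi\Big(L\Big[1+\sum_{k=1}^{K-1}a_k(d/N)^k+O\big((d/N)^K\big)\Big]\Big).$$
2. *If $d^2\le N$, then $\mathrm{TV}-L=-\frac\pi{12}L^3\big(1+O(d^{-1}+L^2)\big)$.*
3. *If $d^2\ge N$, then*
$$1-\mathrm{TV}=\operatorname{erfc}\big(\sqrt{I_1+\dots+I_K}\big)\exp\big(O(d/N+d^{K+2}/N^{K+1})\big).$$

*Proof.* Here $\omega^2\asymp d/N$, $\lambda\asymp d$ and $e^{-c\lambda}\le N^{-K-1}$, so part 1 is Theorem 2.1. Part 2 follows from $\Psi(x)=x-\pi x^3/12+O(x^5)$ and $Ld/N\asymp L^3/d$. For part 3, both $\pi\Delta^2/4$ and $\sum I_k$ are bounded below by a positive constant. Apply Theorem 2.2, noting that $x\mapsto\log\operatorname{erfc}\sqrt x$ is Lipschitz on $[c,\infty)$. ∎

**Proposition 2.5** (Sharpness)**.**

1. *The rate $d^{3/2}/n$ in Theorem 2.3 is attained.*
2. *For $C\sqrt n\le d\le cn$, there are two potentials satisfying the hypotheses of Corollary 2.4 whose derivatives at the mode agree through order four, but whose values of $\Delta$ differ by $\asymp Ld/n$.*
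3. *For $d=1$, there is a smooth convex $v$ with $L\asymp n^{-1/2}$ and $\Delta-L\gtrsim n^{-7/6}$. Hence the term $e^{-c\lambda}$ cannot be deleted from Theorem 2.1.*

## 3 Example: Logistic Regression

Let $\ell(t)=\log(1+e^t)$. The population potential of logistic regression with Gaussian design and true parameter $e_1$ is
$$v(b)=\mathbb E\big[\ell(b^TZ)-\ell'(Z_1)\,b^TZ\big].$$
It is convex and minimized at $e_1$. Put $g_{k,p}=\mathbb E[\ell^{(k)}(Z_1)Z_1^p]$. As computed in [Katsevich, 2023a], $H_v=\operatorname{diag}(g_{2,2},g_{2,0},\dots,g_{2,0})$ and
$$p_3(x)=\frac{\beta_1x_1^3+3\beta_2x_1\sum_{j\ge2}x_j^2}{6\sqrt n},\qquad \beta_1=\frac{g_{3,3}}{g_{2,2}^{3/2}}<0,\qquad \beta_2=\frac{g_{3,1}}{g_{2,0}\,g_{2,2}^{1/2}}<0.$$
Therefore
$$n\sigma^2=\tfrac14\big(\beta_1+(d-1)\beta_2\big)^2+\tfrac16\big(\beta_1^2+3(d-1)\beta_2^2\big)\asymp d^2.$$
Since $\|\nabla^kv\|\le\|\ell^{(k)}\|_\infty\mathbb E|Z_1|^k$, Assumption A2 holds for every $M$ with $A=A(M)\ge1$. Corollary 2.4 thus applies to all orders throughout $C\log n\le d\le cn$. For instance,
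$$1-\mathrm{TV}(\Pi,\hat\gamma)\sim\operatorname{erfc}\big(|\beta_2|\,d/\sqrt{32n}\big)\qquad\text{if }\sqrt n\le d=o(n^{2/3}).$$
Using $I_1,\dots,I_K$ extends the exact asymptotics to $d=o(n^{(K+1)/(K+2)})$.

For the flat-prior posterior from $n$ random observations, the derivative norms grow with $d$, and the range we obtain is smaller. Let $\log^2n\le d\le cn^{2/3}$. Lemmas 3.1 and 3.2 of [Katsevich, 2023a] show that, with probability tending to one, A1 holds and $\sup_b\|\nabla^kv(b)\|_{H_v}\lesssim1+d^{k/2}/n$ for $k=3,4$. On this event, Theorem 2.3 gives
$$\mathrm{TV}(\Pi,\hat\gamma)=\Psi\big(L+O(d^{3/2}/n+d^{7/2}/n^2)\big).$$

## 4 Proof of the main results

We embed the posterior in a family of Gaussian tilts. The key proposition says that, along this family, $\Delta$ is exponentially close to a function whose derivatives of every order obey dimension-free bounds. Taylor's theorem then produces the expansion, and a reflection symmetry removes every second term.

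### 4.1 Standardized coordinates and preliminary bounds

By affine invariance, we may replace $(\Pi,\hat\gamma)$ by $(\rho,\gamma)$, where $\rho\propto e^{-W}$. Now $\mathcal U$ is the centered ball of radius $4\sqrt{\bar d}$, and $\gamma(\mathcal U^c)\le e^{-4\bar d}$. Write $W=\|x\|^2/2+r$ and $\bar\tau=\sqrt{\bar d/N}$. Assumption A2 bounds $\|\nabla^kW(0)\|$ by $N^{1-k/2}$, and likewise $\|\nabla^MW\|$ on $\mathcal U$. By Taylor's theorem, on $\mathcal U$,
$$\|\nabla^2r\|\lesssim\bar\tau,\qquad \Big\|\nabla\Big(r-\sum_{3\le k<j}p_k\Big)(x)\Big\|\lesssim N^{1-j/2}\|x\|^{j-1}\quad(3\le j\le M). \tag{4.1}$$

We use two groups of standard facts.

**(F1)** Let $\mu\propto e^{-U}$ on a convex set, with $\nabla^2U\succeq\frac12I_d$. Then $\mu$ satisfies Poincaré and log-Sobolev inequalities with absolute constants [Bakry et al., 2014]. Consequently $\mathbb Ee^{g-\mathbb Eg}\le e^{\operatorname{Lip}(g)^2}$. Also $\|g-\mathbb Eg\|_{L^p(\mu)}\lesssim\sqrt p\,\|\nabla g\|_{L^p(\mu)}$ for $p\ge2$ [Aida and Stroock, 1994].

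**(F2)** On polynomials of bounded degree, the $L^p(\gamma)$ norms, $1\le p<\infty$, are equivalent uniformly in $d$. A nonzero cubic $f$ satisfies $\gamma(|f|\le\varepsilon\|f\|_{L^2(\gamma)})\lesssim\varepsilon^{1/3}$ [Carbery and Wright, 2001].

Since $\Psi'\ge e^{-(x+1)^2}$ on $[0,x+1]$, for $x,y\ge0$ we have
$$|\Psi(x)-\Psi(y)|\le\varepsilon<e^{-(x+1)^2}\quad\Longrightarrow\quad|x-y|\le\varepsilon e^{(x+1)^2}. \tag{4.2}$$

The next two lemmas are proved in Appendix A. The first is close in spirit to the Gaussian comparison for Lipschitz perturbations in [Gopi et al., 2022].

**Lemma 4.1.** *Suppose $\mu_s\propto e^{-sg}\mu_0$ satisfies the hypothesis of (F1) for all $s\in[0,1]$. For any probability measure $\nu$ equivalent to $\mu_0$, we have $|\Delta(\mu_1,\nu)-\Delta(\mu_0,\nu)|\lesssim\operatorname{Lip}(g)$.*

**Lemma 4.2.** *Under A1–A4, $\Delta(\rho,\gamma)\lesssim\sigma+\eta$ and $|\mathrm{TV}(\rho,\gamma)-L|\lesssim\eta+\sigma^{7/3}$.*

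### 4.2 The key proposition

Consider smooth functions and vector fields of $y\in\mathbb R^d$ and a parameter $\theta$. Call one *regular* if it is bounded, and each of its derivatives in $(y,\theta)$ is bounded in operator norm, by a constant depending only on $M$ and the order of the derivative. In particular, the bounds do not depend on $d$ or $\lambda$. Call a smooth function $g$ *admissible* if $\nabla_yg$ is regular.

Sums, products and inner products preserve regularity. Differentiation in $\theta$ preserves both properties.

**Proposition 4.3.** *Let $P(y,t)$, $|t|\le1$, be admissible. For $\theta=(u,t)$, let*
$$\mu_\theta\propto\exp\big(-\lambda[\|y\|^2/2+uP(y,t)]\big),\qquad \mu_0=\mathcal N(0,I_d/\lambda).$$
*Suppose $\sigma_0^2:=\lambda\operatorname{Var}_{\mu_0}P(\cdot,0)\ge\frac12$. There are constants $\lambda_0,\theta_1>0$ such that, if $\lambda\ge\lambda_0$, then on $[-\theta_1,\theta_1]^2$,*
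$$\Delta(\mu_\theta,\mu_0)=\sqrt\lambda\,|u|\,\big(\alpha(\theta)+O(e^{-c\lambda})\big), \tag{4.3}$$
$$\tfrac\pi4\Delta(\mu_\theta,\mu_0)^2=\lambda u^2\iota(\theta)+G(\theta)+O(e^{-c\lambda}), \tag{4.4}$$
*with $\alpha,\iota,G$ regular. Moreover, $\lambda u^2\iota(\theta)$ is the Chernoff information $\max_{0\le s\le1}\big(-\log\int\mu_\theta^s\mu_0^{1-s}\big)$.*

We prove this in Section 4.5.

### 4.3 Reduction to an admissible tilt

Assume $\omega\le c$ and that $\lambda$ exceeds a large constant. For $0\le j\le M-4$, put $X_j=p_{j+3}/(\sigma\omega^j)$. Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$\tilde X_0=X_0\,\psi\Big(\frac{\|x\|^2}{16d}\Big)\psi\Big(\frac{\|\nabla X_0\|^2}9\Big)\psi\Big(\frac{X_0^2}\lambda\Big),\qquad \tilde X_j=X_j\,\psi\Big(\frac{\|x\|^2}{16d}\Big)\quad(j\ge1),$$
$$P(y,t)=\lambda^{-1/2}\sum_{j=0}^{M-4}t^j\tilde X_j(\sqrt\lambda\,y),\qquad \theta_n=(\tau,\omega).$$

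**Lemma 4.4.** *The function $P$ is admissible. For each fixed $p$, $\|\tilde X_j-X_j\|_{L^p(\gamma)}\le C_pe^{-c_p\lambda}$. Furthermore,*
$$\Delta(\rho,\gamma)=\Delta(\mu_{\theta_n},\mu_0)+O(\sigma\omega^{M-3}+e^{-c\lambda}). \tag{4.5}$$

*Proof. Admissibility.* It suffices to show $\|\nabla^k\tilde X_j\|\le C_k\lambda^{(1-k)/2}$ for $k\ge1$. For $j\ge1$, (2.1) gives $\sigma\omega^j\ge\eta\tau^{j-1}$. Hence $\|\nabla^kX_j\|\lesssim d^{(1-k)/2}$ for all $k\ge0$ on $\{\|x\|^2\le32d\}$. The product rule and $\lambda\le d$ give the claim.

For $j=0$, work on the set where all three cutoffs are nonzero. There
$$|X_0|\lesssim\sqrt\lambda,\qquad\|\nabla X_0\|\lesssim1,\qquad\|\nabla^2X_0\|\lesssim\tau/\sigma=\lambda^{-1/2},\qquad\|\nabla^3X_0\|\le(\lambda d)^{-1/2}\le\lambda^{-1}.$$
So the $k$th derivative of the argument of each cutoff is $O(\lambda^{-k/2})$, and the claim follows again.

*The truncation is rarely active.* Let $B=\{\|x\|\le4\sqrt d\}$ and
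$$\mathcal G=B\cap\{\|\nabla X_0\|\le3,\ |X_0|\le\sqrt\lambda\}.$$
The Hermite expansion gives $\mathbb E_\gamma\|\nabla X_0\|^2\le3$. Under $\gamma_B$, the function $\|\nabla X_0\|$ therefore has mean at most $2$, and it is $4\lambda^{-1/2}$-Lipschitz. By (F1), it exceeds $3$ with probability at most $e^{-c\lambda}$, and its $L^p$ norm is $O(1)$ for $2\le p\le\lambda$.

Since $X_0$ is odd, (F1) also gives $\|X_0\|_{L^p(\gamma_B)}\lesssim\sqrt p$ for these $p$. Markov's inequality with $p=c\lambda$, together with $\gamma(B^c)\le e^{-4d}$, yields $\gamma(\mathcal G^c)\lesssim e^{-c\lambda}$. The $L^p$ estimate for $j=0$ now follows from Hölder's inequality and (F2). For $j\ge1$, use instead $|X_j|\lesssim\sqrt d\,(\|x\|/\sqrt d)^{j+3}$ and $\tilde X_j=X_j$ on $B$.

*Comparison.* By Lemma 4.2, $\Delta(\rho,\gamma)\lesssim\sigma=\tau\sqrt\lambda$. Since $\tau$ is small, (4.2) shows that, as long as $\Delta\lesssim1+\sigma$, a change of $O(e^{-c\lambda})$ in TV changes $\Delta$ by $O(e^{-c\lambda/2})$. We make three replacements.

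First, replace $(\rho,\gamma)$ by $(\rho_B,\gamma_B)$. Under $\rho_{\mathcal U}$, integration by parts gives $\frac12\mathbb E\|x\|^2\le\mathbb E[x\cdot\nabla W]\le d$. By (F1) and A4, $\rho(B^c)\le2e^{-d}$. This replacement thus costs $O(e^{-c\lambda})$.

Second, replace $\rho_B$ by $\rho^\circ\propto\exp(-\sum_{k=3}^{M-1}p_k)\gamma_B$. By Lemma 4.1 and (4.1), the cost is $O(\sqrt d\,\tau^{M-2})=O(\sigma\omega^{M-3})$.

Third, replace $(\rho^\circ,\gamma_B)$ by $(\tilde\rho,\gamma)$, where $\tilde\rho\propto\exp(-\sigma\sum_j\omega^j\tilde X_j)\gamma$. The measures $\rho^\circ$ and $\tilde\rho$ have the same conditional law on $\mathcal G$. Their log-densities relative to $\gamma_B$ and $\gamma$, respectively, have Lipschitz constants $O(\sqrt d\,\tau)=O(\omega\sqrt\lambda)$. By Cauchy–Schwarz and (F1), each gives $\mathcal G^c$ mass at most $Ce^{C\omega^2\lambda}\gamma(\mathcal G^c)^{1/2}$. Since $\omega$ is small, the cost is again $O(e^{-c\lambda})$.

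Finally, the map $x\mapsto x/\sqrt\lambda$ sends $(\tilde\rho,\gamma)$ to $(\mu_{\theta_n},\mu_0)$. ∎

### 4.4 Finishing the proofs of Theorems 2.1–2.3

*Proof of Theorem 2.1.* If $\lambda$ is below a fixed constant, take $L_k=0$. The claim then follows from Lemma 4.2, since $\sigma+\eta\lesssim1$.

Otherwise, Lemma 4.4 gives $\sigma_0^2=1+O(e^{-c\lambda})$, so Proposition 4.3 applies. Letting $u\to0$ at $t=0$ in (4.3) shows that
$$\alpha(0)=\tfrac12\mathbb E|\tilde X_0(Z)|+O(e^{-c\lambda})=L/\sigma+O(e^{-c\lambda}).$$
All cutoffs are even, so $P(-y,-t)=-P(y,t)$. Thus $\mu_{-\theta}$ is the reflection of $\mu_\theta$, and $\Delta(\mu_\theta,\mu_0)$ is even in $\theta$. We may therefore replace $\alpha$ by its even part. Set
$$L_k=\frac\sigma{(2k)!}\big\langle\nabla^{2k}\alpha(0),\theta_n^{\otimes2k}\big\rangle. \tag{4.6}$$
We have $\sqrt\lambda\,\tau=\sigma\le\sqrt\lambda$ and $\|\theta_n\|\le2\omega$. The expansion and the bounds on $L_k$ follow from (4.3), (4.5) and Taylor's theorem.

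If $A$ and the derivatives of $v$ at $\hat m$ are held fixed, then $\lambda$, the $X_j$, and hence $\alpha$ do not depend on $n$. Meanwhile $\sigma$ and $\theta_n$ are proportional to $n^{-1/2}$. This proves the last assertion. ∎

*Proof of Theorem 2.2.* By (2.2), $I_k$ is a fixed polynomial in $\sigma$, $\omega$ and the joint cumulants of order at least two of the $X_j$. These cumulants are $O(1)$, by the Poincaré inequality and (F2). The case of bounded $\lambda$ is therefore trivial.

For large $\lambda$, reflection shows that $\iota$ is even and that $G$ may be replaced by its even part. Setting $\theta=0$ in (4.4) gives $G(0)=O(e^{-c\lambda})$. Hence $G(\theta_n)=O(\omega^2+e^{-c\lambda})$. Squaring (4.5), we obtain
$$\tfrac\pi4\Delta(\rho,\gamma)^2=\sigma^2\iota(\theta_n)+O(\omega^2+\sigma^2\omega^{2K}+e^{-c\lambda}).$$
Let $\tilde I_k$ be the Taylor coefficient of $\epsilon^{2k}$ in $\sigma^2\epsilon^2\iota(\epsilon\theta_n)$. Regularity and evenness give
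$$|\tilde I_k|\lesssim\sigma^2\omega^{2k-2},\qquad\sigma^2\iota(\theta_n)=\sum_{k\le K}\tilde I_k+O(\sigma^2\omega^{2K}).$$

It remains to compare $\tilde I_k$ with $I_k$. The Chernoff information $\sigma^2\epsilon^2\iota(\epsilon\theta_n)$ is the critical value in $s$ of the concave function
$$s\Lambda(1)-\Lambda(s),\qquad\Lambda(s)=\log\mathbb E\exp\Big(-s\epsilon\sigma\sum_j(\epsilon\omega)^j\tilde X_j(Z)\Big).$$
The Taylor series of this function is (2.2), with $\tilde X_j$ in place of $X_j$. Divide by $\sigma^2\epsilon^2$ and apply the implicit function theorem at $(s,\epsilon)=(\frac12,0)$. This expresses $\tilde I_k$ as a fixed polynomial in $\sigma$, $\omega$, $\sigma_0^{-2}$ and the joint cumulants of the $\tilde X_j$. Without truncation, the same polynomial gives $I_k$. Since $\sigma\le\sqrt\lambda$, Lemma 4.4 yields $|\tilde I_k-I_k|\lesssim\lambda^Ce^{-c\lambda}$. ∎

*Proof of Theorem 2.3.* If $\omega>c$, including the case $\sigma=0$, then $L+\Delta\lesssim\eta$ by Lemma 4.2. If $\omega\le c$ and $e^{-c\lambda}\le\eta$, apply Theorem 2.1.

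In the remaining case, $\eta<1$ and $\lambda\lesssim\log(1/\eta)$. Then $\sigma^2=\lambda\tau^2\lesssim\eta\log(1/\eta)$, so $\sigma^{7/3}+\sigma^3\lesssim\eta$. Apply both bounds of Lemma 4.2 and $|\Psi(x)-x|\lesssim x^3$. ∎

### 4.5 Proof of the key proposition

We start with a covariance representation of the type in [Helffer and Sjöstrand, 1994]. Its derivatives are bounded by synchronous coupling, as [Mackey and Gorham, 2016] do for low orders.

**Lemma 4.5.** *Let $U(y,\theta)=\kappa\|y\|^2/2+g_0(y,\theta)$, where $\kappa\asymp1$, $g_0$ is admissible, and $\nabla_y^2U\succeq\frac\kappa2I_d$. Let $\mathbb E_\theta$ denote expectation under the law proportional to $e^{-\lambda U}$. For each admissible $g$, there is a regular vector field $\mathcal V_g$ such that*
$$\lambda\operatorname{Cov}_\theta(g,\varphi)=\mathbb E_\theta[\mathcal V_g\cdot\nabla\varphi] \tag{4.7}$$
*for all $C^1$ functions $\varphi$ that grow at most polynomially together with their first derivatives. Consequently,*
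$$\partial_{\theta_i}\mathbb E_\theta\varphi=\mathbb E_\theta D_i\varphi,\qquad D_i=\partial_{\theta_i}-\mathcal V_{\partial_{\theta_i}U}\cdot\nabla. \tag{4.8}$$

*Proof.* Let $dY_s=-\nabla U(Y_s,\theta)\,ds+\sqrt{2/\lambda}\,dB_s$, with $Y_0=y$. This diffusion is reversible, with Dirichlet form $\lambda^{-1}\mathbb E_\theta[\nabla f\cdot\nabla\varphi]$. Integrating along its semigroup gives (4.7) with
$$\mathcal V_g(y,\theta)=\int_0^\infty\mathbb E\big[(\nabla_yY_s)^T\nabla g(Y_s,\theta)\big]\,ds.$$
The noise is additive, so $Y_s$ is pathwise smooth in $(y,\theta)$. Any derivative $\xi_s$ of $Y_s$ of positive order, taken along unit vectors in $y$-space or $\theta$-space, solves
$$\dot\xi_s=-\nabla^2U(Y_s,\theta)\,\xi_s+f_s,\qquad\|\xi_0\|\le1.$$
Here $f_s$ is a finite sum of derivatives of $\nabla g_0$ applied to lower-order derivatives of $Y_s$. The homogeneous equation contracts at rate $\kappa/2$, so induction on the order gives $\|\xi_s\|\le C$.

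If at least one direction lies in $y$-space, then every term of $f_s$ has a factor differentiated in that direction. The same induction then gives $\|\xi_s\|\le Ce^{-\kappa s/4}$. Every term in every derivative of the integrand defining $\mathcal V_g$ contains such a factor. Hence $\mathcal V_g$ is regular.

Finally, $\partial_{\theta_i}\mathbb E_\theta\varphi=\mathbb E_\theta\partial_{\theta_i}\varphi-\lambda\operatorname{Cov}_\theta(\partial_{\theta_i}U,\varphi)$, which gives (4.8). ∎

In particular, the expectation of a regular function is regular in $\theta$.

*Proof of Proposition 4.3.* Subtracting a function of $t$, we may assume $\mathbb E_0P(\cdot,t)=0$. We work on a square of parameters centered at zero, which we shrink finitely many times to a smaller constant size. On it, Lemma 4.5 applies to $\mu_\theta$ with $\kappa=1$.

For admissible $g$, write $\bar g=\sqrt\lambda\,(g-\mathbb E_\theta g)$. By (F1) after rescaling, each moment of $\bar g$ is bounded.

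**Step 1: a regular density.** We use integration by parts in the style of Malliavin calculus; compare [Nourdin and Viens, 2009].

The function $\Gamma=\mathcal V_P\cdot\nabla P$ is regular, and $\mathbb E_\theta\Gamma=\lambda\operatorname{Var}_\theta P$. Let $\Gamma_0=\Gamma(\cdot,0)$. On a small square, $|\Gamma-\Gamma_0|\le\frac1{16}$ and $\mathbb E_\theta\Gamma_0\ge\frac38$. Concentration then gives
$$\mu_\theta(\Gamma_0\le\tfrac14)\le e^{-c\lambda}. \tag{4.9}$$
Let $\chi$ be a fixed smooth function of $\Gamma_0$, equal to $1$ when $\Gamma_0\ge\frac14$ and to $0$ when $\Gamma_0\le\frac18$.

Let $\mathcal A$ consist of finite sums of products of regular functions and functions $\bar g$ with $g$ admissible. Each element has bounded moments. The class is closed under $D_i$: the function $D_ig$ is admissible, and (4.8) gives
$$D_i\bar g=\overline{D_ig}.$$
It is also closed under $\lambda^{-1/2}\mathcal V_P\cdot\nabla$, which sends $\bar g$ to the regular function $\mathcal V_P\cdot\nabla g$.

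Let $\mathcal A_0$ consist of the elements supported in $\{\Gamma_0\ge\frac18\}$. On that set $\Gamma\ge\frac1{16}$, so $1/\Gamma$ agrees there with a regular function. Hence $\mathcal A_0$ is closed under
$$Q\mapsto Q^\sharp=\bar P\,Q/\Gamma-\lambda^{-1/2}\,\mathcal V_P\cdot\nabla(Q/\Gamma).$$
Applying (4.7) with $g=P$ and $\varphi=(Q/\Gamma)h(\bar P)$ gives
$$\mathbb E_\theta[Qh'(\bar P)]=\mathbb E_\theta[Q^\sharp h(\bar P)].$$
It follows that the image of the signed measure $Q\mu_\theta$ under $\bar P$ has the density
$$f_Q(z,\theta)=\mathbb E_\theta\big[Q^\sharp\mathbf 1_{\{\bar P>z\}}\big].$$
Since $Q^\sharp\in\mathcal A_0$, we have $f_Q(z,\theta)=\int_z^\infty f_{Q^\sharp}(w,\theta)\,dw$. So $f_Q$ is continuous in $z$. Iterating, for every $k\ge1$,
$$f_Q(0,\theta)=\mathbb E_\theta\big[Q_k\bar P_+^k\big]/k!,$$
where $Q_k$ results from $k+1$ applications of $\sharp$.

By (4.8),
$$\partial_{\theta_i}\mathbb E_\theta[Qh(\bar P)]=\mathbb E_\theta[(D_iQ)h(\bar P)]+\mathbb E_\theta[Q(D_i\bar P)h'(\bar P)].$$
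Taking $k$ larger than the number of derivatives shows that $\theta\mapsto f_Q(0,\theta)$ is regular. The same proof gives joint regularity when $Q$ is a regular function that also depends on additional parameters.

**Step 2: the Chernoff tilt.** Let $m(\theta)=\mathbb E_\theta P$. Then $m(0,t)=0$, and $\partial_um=-\mathbb E_\theta\Gamma\le-\frac14$ is regular. So $m$ is regular. Put
$$a(\theta)=\int_0^1m(su,t)\,ds.$$
Since $\log\mathbb E_0e^{-\lambda uP}=-\lambda\int_0^um(w,t)\,dw$, we have $d\mu_\theta/d\mu_0=e^{-\lambda u(P-a)}$.

There is a unique $u^*$ between $0$ and $u$ with $m(u^*,t)=a(\theta)$. It is regular by implicit differentiation. Set $\theta^*=(u^*,t)$ and
$$I(\theta)=\int_0^{u^*}\big(m(w,t)-a(\theta)\big)\,dw.$$
We have $-\log\int\mu_\theta^s\mu_0^{1-s}=\lambda\int_0^{su}(m(w,t)-a(\theta))\,dw$, so $\lambda I$ is the Chernoff information. In particular,
$$1-\mathrm{TV}(\mu_\theta,\mu_0)\le e^{-\lambda I(\theta)}. \tag{4.10}$$
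The function $I$ is regular and $O(u^2)$. Hence $I=u^2\iota$ with $\iota$ regular, and linearizing $m$ gives $\iota(0)=\sigma_0^2/8$. Also, $d\mu_\theta/d\mu_{\theta^*}$ is a continuous function of $P$, whose value at $P=a$ is $e^{-\lambda I}$.

**Step 3: the derivative of the TV distance.** Let
$$J(u,t)=\operatorname{sign}(u)\,\mathrm{TV}(\mu_\theta,\mu_0)=\mu_0(P>a)-\mu_\theta(P>a).$$
This function is locally Lipschitz in $u$. The set $\{P>a\}$ is extremal in the definition of TV, so it may be held fixed when differentiating. Thus, for almost every $u$,
$$\partial_uJ=\sqrt\lambda\;\mathbb E_\theta\big[\bar P\,\mathbf 1_{\{P>a\}}\big].$$
Take $Q=\chi\Gamma(\cdot,\theta)$. Then $Q^\sharp=\bar P\chi-\lambda^{-1/2}\mathcal V_P\cdot\nabla\chi$ equals $\bar P$ outside the event in (4.9). Hence, up to $O(\sqrt\lambda e^{-c\lambda})$, $\partial_uJ$ is the density at $a$ of the image of $Q\mu_\theta$ under $P$.

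Now change measure to $\mu_{\theta^*}$, under which $P$ has mean $a$. This is the tilting device of [Bahadur and Ranga Rao, 1960]. Step 2 gives
$$\partial_uJ=\sqrt\lambda\,\big(b(\theta)e^{-\lambda I(\theta)}+O(e^{-c\lambda})\big),\qquad b(\theta)=f_{\chi\Gamma(\cdot,\theta)}(0,\theta^*). \tag{4.11}$$
By Step 1, $b$ is regular. Moreover, $b(0)=\frac12\mathbb E_0|\bar P|+O(e^{-c\lambda})\gtrsim1$, because $\bar P$ has variance at least $\frac12$ and a bounded fourth moment. Shrink the square so that $b\asymp1$ on it.

**Step 4: transport in the parameter.** By (4.11), $(1+J)/2$ is almost the distribution function of a log-concave law in the variable $u$. We transport this law to a Gaussian. Absorbing a prefactor into a normal quantile is the idea behind the $r^*$ formula of [Barndorff-Nielsen, 1986].

Let $\kappa=\sigma_0^2/4$. For a small constant $u_0$, $|t|\le u_0$ and $u\in\mathbb R$, define
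$$g_0(u,t)=\psi(u^2/u_0^2)\big(I-\kappa u^2/2-\lambda^{-1}\log b\big),\qquad S=\kappa u^2/2+g_0.$$
The function $g_0$ is regular. Since $I-\kappa u^2/2=u^2(\iota-\iota(0))$, we have $|\partial_u^2g_0|\lesssim u_0+(\lambda u_0^2)^{-1}$. Choose $u_0$ small and then $\lambda_0$ large, so that $|\partial_u^2g_0|\le\kappa/2$ and $S\ge\kappa u^2/4-C/\lambda$.

On $[-u_0,u_0]$ we have $e^{-\lambda S}=be^{-\lambda I}$. By (4.10), $J(\pm u_0,t)=\pm1+O(e^{-c\lambda})$. Integrating (4.11), and using the lower bound on $S$ for $|u|>u_0$, shows that $\sqrt\lambda\,e^{-\lambda S}$ has mass $1+O(e^{-c\lambda})$ on each half-line. Denote its total mass by $2\mathcal Z_t$, and the normalized law by $\nu_t$.

Apply Lemma 4.5 in dimension one to the potentials $\kappa u^2/2+(1-s)g_0(u,t)$, with $s\in[0,1]$ and $t$ as parameters. By (4.8), the corresponding laws are transported in $s$ by a regular velocity field. Its time-one flow sends $\nu_t$ to $\mathcal N(0,1/(\kappa\lambda))$. By Grönwall's inequality, this flow is regular for $|u|\le u_0$, and its $u$-derivative is bounded below by a positive constant. Multiplying the flow by $\sqrt{2\kappa/\pi}$, we obtain a regular $\zeta$ with $\partial_u\zeta\asymp1$ and
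$$2\nu_t((-\infty,u])-1=\Psi\big(\sqrt\lambda\,\zeta(u,t)\big). \tag{4.12}$$

The half-line estimates give $\mathcal Z_t=1+O(e^{-c\lambda})$ and $\sqrt\lambda\,\zeta(0,t)=O(e^{-c\lambda})$. Write $\zeta(u,t)-\zeta(0,t)=u\,\alpha(u,t)$, with $\alpha$ regular and positive. Since $\Psi'$ and $\Psi''$ are bounded, (4.11) and (4.12) yield
$$\begin{aligned}J(u,t)&=\mathcal Z_t\big[\Psi(\sqrt\lambda\,\zeta(u,t))-\Psi(\sqrt\lambda\,\zeta(0,t))\big]+O(\sqrt\lambda|u|e^{-c\lambda})\\&=\Psi\big(\sqrt\lambda\,u\,\alpha(\theta)\big)+O(\sqrt\lambda|u|e^{-c\lambda}).\end{aligned}$$
With this $c$ now fixed, choose $\theta_1\le u_0$ so small that $(\sqrt\lambda|u|\alpha+1)^2\le2+c\lambda/2$ for $|u|\le\theta_1$. Then (4.2) proves (4.3).

Finally, differentiate (4.12) in $u$ and take logarithms:
$$\tfrac\pi4\lambda\zeta^2=\lambda I+\log(\partial_u\zeta/b)+\log\mathcal Z_t.$$
By (4.3), $\Delta(\mu_\theta,\mu_0)=\sqrt\lambda\,|\zeta|+O(e^{-c\lambda})$. This proves (4.4) with the regular function $G=\log(\partial_u\zeta/b)$. ∎

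## A Proofs from Section 4.1

*Proof of Lemma 4.1.* Let $E=\{d\mu_0/d\nu\le1\}$, $p(s)=\mu_s(E)$ and $w(s)=p(s)+\nu(E^c)$. Put $x(s)=\Psi^{-1}(1-w(s))$. Then $x(s)\le\Delta(\mu_s,\nu)$, with equality at $s=0$.

Hölder's inequality and (F1), with exponent $2\log(e/p)$, give
$$|w'|=|\operatorname{Cov}_{\mu_s}(g,\mathbf 1_E)|\lesssim\operatorname{Lip}(g)\,p\sqrt{\log(e/p)}.$$
While $x\ge0$, we have $p\le w\le1$, and so $p\sqrt{\log(e/p)}\le w\sqrt{\log(e/w)}$. Mills' ratio gives $w\asymp e^{-\pi x^2/4}/(1+x)$. Hence $|x'|=|w'|e^{\pi x^2/4}\lesssim\operatorname{Lip}(g)$ while $x\ge0$. Therefore
$$\Delta(\mu_1,\nu)\ge\max(x(1),0)\ge\Delta(\mu_0,\nu)-C\operatorname{Lip}(g).$$
Exchanging $\mu_0$ and $\mu_1$ completes the proof. ∎

*Proof of Lemma 4.2.* Write $\mathbb E_{\mathcal U}$ for expectation under $\gamma_{\mathcal U}$. Conditioning both measures on $\mathcal U$ changes their TV distance by at most $2e^{-\bar d}\le2N^{-2}$.

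For the first bound we follow the log-Sobolev argument of [Kasprzak et al., 2022]. By (4.1) and $\mathbb E_\gamma\|\nabla p_3\|^2\le3\sigma^2$,
$$\mathrm{KL}(\gamma_{\mathcal U}\,\|\,\rho_{\mathcal U})\lesssim\mathbb E_{\mathcal U}\|\nabla r\|^2\lesssim\sigma^2+\eta^2.$$
Pinsker's inequality and the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ together imply $\Delta\lesssim\sqrt{\mathrm{KL}}$. Thus $\Delta(\rho_{\mathcal U},\gamma_{\mathcal U})\lesssim\sigma+\eta\lesssim\tau\sqrt d$. By (4.2), removing the conditioning costs $O(e^{-\bar d/2})=O(\eta)$.

For the second bound, let $\rho_s\propto e^{-sr}\gamma_{\mathcal U}$ and $h(s)=\mathbb E_{\rho_s}\|\nabla r\|$, for $s\in[0,1]$. The function $\|\nabla r\|$ is $O(\bar\tau)$-Lipschitz. So (F1) gives
$$\|\nabla r\|_{L^3(\rho_s)}\lesssim h+\bar\tau,\qquad|h'|=|\operatorname{Cov}_{\rho_s}(r,\|\nabla r\|)|\lesssim\bar\tau(h+\bar\tau).$$
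By Grönwall's inequality, $\|\nabla r\|_{L^3(\rho_s)}\lesssim\sigma+\eta+\bar\tau$. The third $s$-derivative of the density of $\rho_s$ has $L^1$ norm at most
$$C\,\mathbb E_{\rho_s}|r-\mathbb E_{\rho_s}r|^3\lesssim(\sigma+\eta+\bar\tau)^3.$$
With $r_0=r-\mathbb E_{\mathcal U}r$, Taylor's theorem in $s$ gives
$$2\,\mathrm{TV}(\rho,\gamma)=\mathbb E_{\mathcal U}\big|r_0-\tfrac12(r_0^2-\mathbb E_{\mathcal U}r_0^2)\big|+O\big((\sigma+\eta+\bar\tau)^3+N^{-2}\big). \tag{A.1}$$

We may assume $\sigma,\eta\le1$, since otherwise the claim is trivial. We have $\bar\tau^3\lesssim\eta$, and $\|r_0-p_3\|_{L^2(\gamma_{\mathcal U})}\lesssim\eta$ by (4.1) and the Poincaré inequality. Put $q=\frac12(p_3^2-\mathbb E_{\mathcal U}p_3^2)$. Since $p_3$ is odd and $q$ is even,
$$2\,\mathrm{TV}(\rho,\gamma)=\mathbb E_{\mathcal U}|p_3-q|+O(\eta+\sigma^3)=\mathbb E_{\mathcal U}\max(|p_3|,|q|)+O(\eta+\sigma^3).$$
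As $|q|\le\max(p_3^2/2,\sigma^2)$,
$$0\le\max(|p_3|,|q|)-|p_3|\le\sigma^2\mathbf 1_{\{|p_3|\le\sigma^2\}}+|p_3|^3.$$
By (F2), the right side has expectation $O(\sigma^{7/3})$. Finally, $\mathbb E_{\mathcal U}|p_3|=2L+O(N^{-2})$. ∎

## B Negligible tails

Assume A1–A3. By (4.1), $(2\pi)^{-d/2}\int e^{-W}\ge\gamma(\mathcal U)e^{-C\bar\tau\bar d}\ge e^{-\bar d/4}$. For A4, it therefore suffices to show that
$$T:=(2\pi)^{-d/2}\int_{\mathcal U^c}e^{-W}\le e^{-5\bar d/4}.$$
Note that $\bar d$ is large by A3.

If $v$ is convex, then $W(x)\ge1.9\sqrt{\bar d}\,\|x\|$ outside $\mathcal U$. Hence
$$T\le e^{-3.6\bar d}(2\pi)^{-d/2}\int e^{-\sqrt d\|x\|}dx\le e^{-3.6\bar d+d/2}.$$

The assumptions of [Katsevich, 2023a] imply, by Lemmas 4.2 and 4.3 there, that for some $0<r_1<1$ and $c_0,q_0>0$,
$$W(x)\ge\frac{\|x\|^2}4\quad\text{if }\|x\|\le r_1\sqrt n,\qquad W(x)\ge c_0n\Big(\frac{\|x\|}{r_1\sqrt n}\Big)^{q_0}\quad\text{otherwise}.$$
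The first region contributes at most $e^{-3\bar d}8^{d/2}\le e^{-1.9\bar d}$ to $T$. By polar coordinates and $s^{q_0}\ge1+q_0\log s$, the second contributes at most
$$(en/d)^{d/2}e^{-c_0n}\frac d{q_0c_0n-d}.$$
This is at most $e^{-2\bar d}$ once $\bar d/n$ is small in terms of $c_0$ and $q_0$.

## C Proof of Proposition 2.5

Below, $\delta>0$ is a small absolute constant. All the potentials are then convex and satisfy A2 with $A=1$ and $M\le7$.

1. Take $v=\|x\|^2/2+\|x\|^4/24$, so that $L=0$ and $r=\|x\|^4/(24n)$. Since $\operatorname{Var}\|Z\|^4=8d(d+2)(d+3)$, (F2) gives $\mathbb E_{\mathcal U}|r_0|\asymp\eta$. As $\eta\to0$, all other terms in (A.1) are $o(\eta)$. Thus $\Delta\asymp d^{3/2}/n$.

2. Take $v_\pm=\|x\|^2/2+\delta\psi(\|x\|^2)(x_1\|x\|^2\pm x_1\|x\|^4)$. These potentials share the same $L\asymp d/\sqrt n$. By (2.3), their values of $I_2$ differ by $\frac12\delta^2n^{-2}\mathbb E[Z_1^2\|Z\|^6]\asymp d^3/n^2$. For $C\sqrt n\le d\le cn$, this dominates the error in Theorem 2.2 with $K=2$. Hence $\Delta_+^2-\Delta_-^2\asymp d^3/n^2$, and $\Delta_+-\Delta_-\asymp Ld/n$.

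3. Take $d=1$ and $v=x^2/2+\delta\psi(x^2)x^3$. Then $r=p_3$ on $\mathcal U$, and (A.1) gives
$$2\,\mathrm{TV}=\mathbb E_{\mathcal U}\max(|p_3|,|q|)+O\big((\log n/n)^{3/2}\big).$$
The event $\{|p_3|\le\sigma^2/8\}$ has probability $\asymp\sigma^{1/3}$, and on it $|q|\ge\sigma^2/4$ for large $n$. Therefore $\Delta-L\ge\mathrm{TV}-L\gtrsim\sigma^{7/3}\asymp n^{-7/6}$. This exceeds the term $L\omega^2\asymp n^{-3/2}$ in Theorem 2.1 with $M=5$. ∎
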